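# EXACT PREDICTOR OF LEAST ORDER FOR UNSTABLE LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

The paper determines how many integrators are needed to implement predictor feedback exactly, with an exponentially stable closed loop, for an unstable plant of order $n$ with input delay. The controllers are linear and may contain constant point delays, time-varying gains and resets at prescribed instants. The assigned spectrum is assumed disjoint from that of the plant.

The least order is $n+1$. With constant gains and a finite closed-loop spectrum between resets, it is $n+\nu$, where $\nu$ is the number of unstable eigenvalues. With analytic gains and no resets, no order suffices. When all delays are multiples of the input delay, the least sensitivity to integrator drift at order $n+k$ is bounded from both sides. Its growth exponent in the delay is found exactly if the unstable eigenvalues have a common real part.

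**Keywords:** input delay, predictor, unstable systems, resetting, minimal realization.

## Introduction

A delay in the control channel can be compensated by feeding back a prediction of the state. For stable plants, the Smith predictor [1] does this with one copy of the plant model and a delay line. For unstable plants, the law of Manitius and Olbrot [2] uses an integral of the past input. This integral obeys a differential equation of order $n$, but that equation retains the unstable modes of the plant as hidden modes.

One remedy is to approximate the integral. Plain quadrature can destabilize the loop [3], and a low-pass filter repairs this [4]. Another remedy keeps the formula exact and gives up time invariance. Tam and Moore [5] used periodic resetting for this purpose in fixed-lag smoothing, and Wang and Smith [6] refresh an unstable filter from a parallel copy. For the predictor, duplicating the $\nu$ unstable modes gives order $n+\nu$, which is $2n$ when all modes are unstable.

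Resetting predictors for control were proposed in [7, 8]. Pyrkin and Kalinin [9] obtained a particularly simple one, which adds a second, periodically reset copy of the model to the Smith predictor. It has order $2n$ and recovers the prediction asymptotically.

This structure raises three questions about exact prediction. Is the second copy necessary? Is the reset necessary? What does each additional integrator buy? I know of no earlier exact scheme of order below $n+\nu$, and of no lower bounds for time-varying schemes.

Under the assumptions of the next section, it is shown that one additional integrator can replace the whole second copy, and that it cannot be removed. The reset can be replaced by infinitely differentiable gains, but not by analytic ones. The saving has a price. Suppose that all delays are multiples of the input delay $D$ and all unstable eigenvalues have real part $a$. Then the least sensitivity with $k$ additional integrators is $\exp[(2+\nu/k)aD+o(D)]$.

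The construction combines the refreshing idea of [5, 6] with a deadbeat observer. The lower bounds use realization theory and a volume estimate of the kind used in data-rate theorems [10]. They concern exact implementation, which is a stronger requirement than the stabilization achieved in [9].

## Problem statement

Consider the plant
$$\dot x(t)=Ax(t)+Bu(t-D)+f(t),\tag{1}$$
where $x\in\mathbb R^n$ is measured, $D>0$ is known, and $f$ is a locally integrable disturbance. Fix $K$ such that $F=A+BK$ is Hurwitz.

**Assumption.** The matrix $A$ is not Hurwitz and has no eigenvalue in common with $F$.

Take $A=\operatorname{diag}(A_+,A_-)$ in real Jordan form. Here $A_-$ is Hurwitz, and the eigenvalues of $A_+$, called unstable, have real parts $a_1\ge\dots\ge a_\nu\ge0$, in this order. The subscripts $\pm$ denote the corresponding components.

The ideal predictor feedback [2] is
$$u=K(e^{AD}x+\Psi),\qquad \Psi(t)=\int_{t-D}^te^{A(t-r)}Bu(r)\,dr.\tag{2}$$
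A motion starts *from rest* if all signals vanish before some instant. From rest, the loop (1), (2) gives
$$\dot\xi=A\xi+f,\quad \dot p=Fp+e^{AD}f,\quad x(t)=\xi(t)-e^{AD}\xi(t-D)+p(t-D),\quad u=Kp.$$
With $X=\operatorname{col}(\xi,p)$ and $y=\operatorname{col}(x,u)$, this is the *reference model*
$$\dot X=A_*X+B_*f,\qquad y(t)=C_{*0}X(t)+C_{*1}X(t-D),\tag{3}$$
where $A_*=\operatorname{diag}(A,F)$, $B_*=\operatorname{col}(I,e^{AD})$ and $C_{*0}=\operatorname{diag}(I,K)$. The triple $(A_*,B_*,C_{*0})$ is controllable and observable. Indeed, the two spectra are disjoint, and an eigenvector of $F$ in $\ker K$ would be an eigenvector of $A$ with the same eigenvalue.

A *controller of order $N$* has a state $w\in\mathbb R^N$, and forms $\dot w$ and $u$ as linear combinations of current and delayed values of $v=\operatorname{col}(x,w)$. The closed loop is
$$\dot v(t)=\sum_{j=0}^qM_j(t)v(t-\tau_j)+Jf(t),\qquad y(t)=\sum_{j=0}^qC_j(t)v(t-\tau_j),\tag{4}$$
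where $J=\operatorname{col}(I,0)$. The delays $0=\tau_0<\dots<\tau_q$ include $D$ and need not be commensurate. The coefficients are bounded and piecewise continuous on $\mathbb R$. Coefficients and states are taken right-continuous.

Resets are allowed at prescribed instants $t_m$ with no finite accumulation point. A reset sets $w(t_m)$ equal to a prescribed finite linear combination of past values and left limits of $v$ in $[t_m-\tau_q,t_m]$.

Such a controller is called an *implementation* of (2) if it has two properties:

1. *Exactness:* from rest, (4) and (3) give the same $y$ for every $f$.
2. *Stability:* there are $\alpha,\beta>0$ such that, for $f=0$ and every initial time $t_0$ and history, $|v(t)|\le\beta e^{-\alpha(t-t_0)}\sup_{[t_0-\tau_q,t_0]}|v|$.

To compare implementations, add a common drift $\sigma v$ to the right-hand side of the differential equation in (4). After the substitution $v\mapsto e^{\sigma t}v$, this amounts to a gain error $e^{-\sigma\tau}$ in every delay line of length $\tau$.

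Let $W_\sigma(t,s)$ be the fundamental matrix of the drifting loop, including its resets, and put $W=W_0$. Define the *sensitivity* $S$ by
$$E(t,s)=\partial_\sigma\big[J^\top W_\sigma(t,s)J\big]_{\sigma=0},\qquad S=\sup_{t\ge s}\|E(t,s)\|.$$
This is the peak first-order change in the impulse response from $f$ to $x$. It does not depend on the coordinates of the controller.

The problem is to find the least order of an implementation, and the least sensitivity at a given order.

## Synthesis of the control law

All the controllers constructed here start from
$$u=K(e^{AD}x+\psi),\qquad \dot\psi(t)=A\psi(t)+Bu(t)-e^{AD}Bu(t-D).\tag{5}$$
The error $\eta=\psi-\Psi$ satisfies $\dot\eta=A\eta$. For $p=e^{AD}x+\Psi$ we have
$$u=K(p+\eta),\quad \dot p=Fp+BK\eta+e^{AD}f,\quad x(t)=p(t-D)+\int_{t-D}^te^{A(t-r)}f(r)\,dr.\tag{6}$$
The task is therefore to make $\eta_+$ decay while preserving the solution $\eta=0$.

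Fix $k\ge1$ and put $h=D/k$, $t_m=mh$ and $\Phi=e^{A_+h}$. Add $k$ scalar integrators $\varepsilon_m$, indexed modulo $k$:
$$\dot\varepsilon_m(t)=c_m^\top e^{A_+(t_m-t)}B_+u(t),\qquad t_m-D<t<t_m,\tag{7}$$
$$\psi_+(t_m)=\psi_+(t_m^-)-\ell_m\big[c_m^\top\psi_+(t_m^-)-\varepsilon_m(t_m^-)\big],\qquad \varepsilon_m(t_m)=0.\tag{8}$$
Each integrator recomputes one linear functional of $\Psi_+$ and is then reassigned to another.

Below, $\lesssim$ denotes an inequality up to a factor polynomial in $D$, where the polynomial depends only on $A,B,K,k$.

**Lemma 1.** There is a $\nu$-periodic sequence of unit vectors $c_m\in\mathbb R^\nu$ such that the matrices $O_m$ with rows $c_{m-i}^\top\Phi^{-i}$, $i=1,\dots,\nu$, are invertible and
$$\|O_m^{-1}\|\lesssim e^{h\operatorname{tr}A_+}.$$

**Proof of the lemma.** Write $A_+=\operatorname{diag}(a_l)+A'$, where the two terms commute and $A'$ has imaginary spectrum. Put $\lambda_l=e^{a_lh}$. The $(i,l)$ entry of $O_m$ has modulus $\lesssim\lambda_l^{-i}$. Since $\lambda_1\ge\dots\ge\lambda_\nu\ge1$, the rearrangement inequality shows that every minor of order $\nu-1$ has modulus $\lesssim\prod_l\lambda_l^{-(l-1)}$.

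Each of the $\nu$ determinants $\det O_m$ is a multilinear form in $c_1,\dots,c_\nu$. Taking $c_{m-i}^\top$ proportional to row $i$ of $e^{ihA'}$ makes $O_m$ diagonal. Hence the maximum of $|\det O_m|$ over unit vectors is $\gtrsim\prod_l\lambda_l^{-l}$.

A product of nonzero polynomials is nonzero. By compactness, a product of $\nu$ such forms, each of maximum modulus 1, has maximum modulus at least some $\delta_\nu>0$. At a maximum point every factor has modulus at least $\delta_\nu$. Thus one choice of vectors gives $|\det O_m|\gtrsim\prod_l\lambda_l^{-l}$ for all $m$. Cramer's rule completes the proof. ∎

Define $\ell_m$ by the following system, whose matrix $O_{m+1}\Phi$ is invertible:
$$c_m^\top\ell_m=1,\qquad c_{m-i}^\top\Phi^{-i}\ell_m=0,\quad i=1,\dots,\nu-1.\tag{9}$$

**Lemma 2.** The periodic controller (5), (7), (8) is an implementation of order $n+k$, and
$$S\lesssim e^{(2a_1+\operatorname{tr}A_+/k)D}.$$

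**Proof of the lemma.** From rest, or after a time $D$ from arbitrary initial data, we have $\varepsilon_m(t_m^-)=c_m^\top\Psi_+(t_m)$. Therefore
$$\dot\eta=A\eta,\qquad \eta_+(t_m)=(I-\ell_mc_m^\top)\eta_+(t_m^-).\tag{10}$$
The number $c_j^\top e^{A_+(t_j-t)}\eta_+(t)$ is constant between resets. By (9), reset $j$ makes it zero, and the next $\nu-1$ resets leave it unchanged.

Start (10) at time $s$, and let $t\in[t_{m-1},t_m)$ with $t\ge s$. The entries of $O_me^{A_+(t_m-t)}\eta_+(t)$ are these numbers for $j=m-1,\dots,m-\nu$. They vanish if $t_j>s$, and have modulus $\lesssim|\eta_+(s)|$ otherwise. Hence
$$|\eta_+(t)|\lesssim e^{h\operatorname{tr}A_+}|\eta_+(s)|,\qquad \eta_+(t)=0\quad\text{for }t\ge s+\nu h.\tag{11}$$
From rest $\eta=0$, which gives exactness. For $f=0$, relations (11) and (6) and the stability of $A_-$ give uniform exponential decay of $\eta,p,x,u$. The same then holds for $\psi=\Psi+\eta$ and for the $\varepsilon_m$.

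For an impulse at time $s$, the nominal control is $u^0(t)=Ke^{F(t-s)}e^{AD}$ for $t\ge s$. The derivative of $e^{-\sigma(t-s)}W_\sigma(t,s)J$ at $\sigma=0$ solves the nominal loop from rest, with $f(t)=-DBu^0(t-D)$ and an additional term $-e^{AD}f$ in the equation for $\psi$. This term also enters the differential equation in (10).

Since $\|f\|\lesssim e^{a_1D}$, (11) gives $\|\eta\|\lesssim e^{2a_1D+h\operatorname{tr}A_+}$ for this solution. By (6), its $x$-component obeys the same bound. That component differs from $E$ by $(t-s)J^\top W(t,s)J$, whose norm is $\lesssim e^{a_1D}$. ∎

Two other corrections of (5) will be needed.

*Constant coefficients.* Duplication, as in [5, 6], takes the form
$$\dot\varepsilon=A_+\varepsilon+B_+u,\qquad \psi_+(mD)=\varepsilon(mD^-),\qquad\varepsilon(mD)=0.\tag{12}$$
Here $\eta_+$ vanishes from the second reset on, and identically from rest. So (5), (12) is an implementation of order $n+\nu$. In the variables $e^{AD}x+\psi$, $x$, $\varepsilon$, the closed loop between resets is triangular. Its characteristic function is the polynomial $\det(zI-F)\det(zI-A)\det(zI-A_+)$.

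*Smooth coefficients without resets.* Let $T=3\nu D$ and $I_i=[(3i-3)D,(3i-1)D]$ for $i=1,\dots,\nu$. Let $\mathbf e_i$ be the coordinate vectors. Choose a $T$-periodic $C^\infty$ row $b(t)$ equal to $e^{-t}\mathbf e_i^\top e^{-A_+t}B_+$ on $I_i$. Choose $C^\infty$ functions $\kappa_i$ supported in the right half of $I_i$, each with integral $\kappa$.

Put $\dot\varepsilon=-\varepsilon+b(t)u$, and add to $\dot\psi_+$ the term
$$-\sum_i\kappa_i(t)e^{A_+t}\mathbf e_i\big[\mathbf e_i^\top e^{-A_+t}\psi_+(t)-e^t\varepsilon(t)+e^{t-D}\varepsilon(t-D)\big],\tag{13}$$
with coefficients continued periodically from $[0,T)$. From rest, or after a time $D$, the bracket equals $\mathbf e_i^\top e^{-A_+t}\eta_+(t)$ on the support of $\kappa_i$. Thus one period multiplies $\eta_+$ by $e^{-\kappa}e^{A_+T}$. For $\kappa>a_1T$ this is an implementation of order $n+1$.

## Main result

Consider an arbitrary implementation. Variation of constants gives
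$$W_\sigma(t,s)=W(t,s)+\sigma\int_s^tW(t,r)W_\sigma(r,s)\,dr.\tag{14}$$
By Gronwall's inequality, $W_\sigma$ decays exponentially for $|\sigma|<\alpha/\beta$.

Replacing $A_*$ by $A_*+\sigma I$ in (3), on the other hand, gives the following impulse response from $f$ to $x$:
$$G_\sigma(t)=\begin{cases}e^{(A+\sigma I)t},&0\le t<D,\\ (1-e^{-\sigma D})e^{(A+\sigma I)t}+e^{(F+\sigma I)(t-D)}e^{AD},&t\ge D.\end{cases}\tag{15}$$
It is unbounded for every $\sigma>0$. So for small $\sigma>0$, the drifting loop cannot have the response $G_\sigma$. The next two lemmas derive contradictions from this fact.

Let $\Gamma$ be the set of sums of the delays $\tau_j$, with repetitions allowed. It has finitely many points in each bounded interval. Matrices indexed by a number outside $\Gamma$ are taken to be zero. Write $\mathcal Mv=\sum_jM_j(t)v(t-\tau_j)$.

**Lemma 3.** No implementation has order $N\le n$.

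**Proof of the lemma.** Suppose that $N\le n$.

*Step 1: local observability.* Take an open interval, shorter than $\tau_1$, that contains no reset. Apply inputs supported in its left half, and observe $y$ on its right half. All delayed terms vanish there. By controllability and observability of (3), this map has rank $2n$. It factors through the value of $v$ at the midpoint. Hence $N=n$, and on every such interval
$$\dot v=M_0v,\quad C_0v=0\quad\Longrightarrow\quad v=0.\tag{16}$$

*Step 2: the state is a combination of samples of $X$.* Fix $t_0<t$, and consider inputs supported in $[t_0,t]$ that vanish near all points $t-\gamma$, $\gamma\in\Gamma$. Suppose that $X(t-\gamma)=0$ for all $\gamma$. Then $X$ and $y$ vanish on all intervals $(t-\gamma,t-\gamma+\epsilon)$ for some $\epsilon>0$.

Apply (16) to these intervals in chronological order, starting before $t_0$. At each stage the delayed terms are already known to vanish. This gives $v(t)=0$. Thus, for the inputs considered,
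$$v(t)=\sum_{\gamma\in\Gamma}T_\gamma(t)X(t-\gamma)=:(\mathcal TX)(t)\tag{17}$$
with some matrices $T_\gamma(t)$. These inputs are dense in $L^1[t_0,t]$, so (17) holds for all inputs.

By controllability, the values of $X$ at finitely many instants after $t_0$ can be prescribed independently. Hence $T_\gamma(t)$ is unique and independent of $t_0$ once $t_0<t-\gamma$.

*Step 3: the representation survives the drift.* Choose the input so that $X$ is an arbitrary solution of $\dot X=A_*X$ near one point $t-\gamma$, and is zero near the others. Then (17) and (4) show that $T_\gamma$ has one-sided limits, is absolutely continuous between resets, and satisfies
$$\dot T_\gamma(t)+T_\gamma(t)A_*=\sum_jM_j(t)T_{\gamma-\tau_j}(t-\tau_j).$$
Now let $X$ be any locally absolutely continuous function that vanishes in the far past. By the last identity, $v=\mathcal TX$ satisfies
$$\dot v=\mathcal Mv+\mathcal T(\dot X-A_*X)$$
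between resets. In particular, $\mathcal TB_*f=Jf$.

Under (17), each reset rule becomes a linear relation among finitely many values of $X$. So does the equality of $J^\top v$ with the $x$-output of (3). These relations hold along all trajectories of (3) from rest, and therefore for arbitrary values of $X$.

Take $\dot X=(A_*+\sigma I)X+B_*f$. Then $v=\mathcal TX$ solves the drifting loop, including its resets, and $x=G_\sigma*f$. This is impossible for small $\sigma>0$. ∎

**Lemma 4.** No implementation without resets has coefficients that are real-analytic on $\mathbb R$.

**Proof of the lemma.** Fix $s$. Define analytic functions $W^\gamma$ on $\mathbb R$, recursively in $\gamma\in\Gamma$, by
$$\dot W^\gamma(t)=\sum_jM_j(t)W^{\gamma-\tau_j}(t-\tau_j),\qquad W^0(s)=I,\qquad W^\gamma(s+\gamma)=0\ \ (\gamma>0).$$
Substitution shows that
$$W_\sigma(t,s)=\sum_{\gamma\le t-s}e^{\sigma(t-s-\gamma)}W^\gamma(t).$$
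Exactness gives $J^\top W(t,s)J=G_0(t-s)$. Apply the identity theorem successively on the intervals between the points of $s+\Gamma$. It yields
$$J^\top W^0J=e^{A(t-s)},\qquad J^\top W^DJ=e^{F(t-s-D)}e^{AD}-e^{A(t-s)},$$
and $J^\top W^\gamma J=0$ for all other $\gamma$. Hence $J^\top W_\sigma J=G_\sigma$, which is again impossible. ∎

For constant coefficients, put $\hat M(z)=\sum_jM_je^{-z\tau_j}$, $\Pi(z)=zI-\hat M(z)$ and $\Delta=\det\Pi$. Thus $\Delta$ is the characteristic function of the closed loop between resets. The next lemma shows that resets alone require duplication.

**Lemma 5.** Let an implementation have constant coefficients and arbitrary resets. Then $\Delta(z)/\det(zI-A_*)$ is entire. Every unstable eigenvalue $\lambda$ of $A$ of algebraic multiplicity $\mu$ is a zero of $\Delta$ of multiplicity at least $2\mu$.

**Proof of the lemma.** Let $\mathcal Wg$ be the response $v$ from rest when $Jf$ is replaced by an arbitrary forcing $g$. Write the $x$-output of (3) as $\mathcal CX$. The symbol of $\mathcal C$ is $\hat C(z)=[\,I-e^{(A-zI)D},\ e^{-zD}I\,]$.

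*Step 1: derivatives of the exactness relation.* For all $i,j\ge0$,
$$J^\top\mathcal M^iJ=\mathcal CA_*^iB_*,\qquad J^\top\mathcal M^i\mathcal W\mathcal M^jJf=\mathcal CA_*^{i+j}X.\tag{18}$$
For $i=j=0$ the second identity is exactness. If it holds for $(i,0)$, differentiation gives, almost everywhere,
$$J^\top\mathcal M^{i+1}v-\mathcal CA_*^{i+1}X=(\mathcal CA_*^iB_*-J^\top\mathcal M^iJ)f.$$
The left side is locally bounded for every integrable $f$. A nonzero finite combination of delays does not have this property, so both sides vanish. This proves the first identity, and the second for $j=0$.

To increase $j$, take a smooth compactly supported $f$ such that $g=\mathcal M^jJf$ vanishes at all instants involved in resets. Those instants form a locally finite set, so such $f$ are dense in $L^1$ on bounded intervals. The function $g$ satisfies the reset rules, whence $g=\mathcal W(\dot g-\mathcal Mg)$. Therefore
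$$J^\top\mathcal M^i\mathcal W\mathcal M^{j+1}Jf=\mathcal CA_*^{i+j}(\dot X-B_*f)=\mathcal CA_*^{i+j+1}X.$$

*Step 2: averaging over time.* The function
$$Z(t,z)=\int_0^\infty W(t,t-r)e^{-zr}\,dr$$
is holomorphic for $\operatorname{Re}z>-\alpha$, and its norm is at most $\beta/(\alpha+\operatorname{Re}z)$. By Montel's theorem, a subsequence of its averages over $t\in[0,L]$, $L\to\infty$, converges to a holomorphic matrix $Z(z)$. Fixed shifts of $t$ do not change this limit.

Apply (18) to $f=e^{zt}f_0$ with $\operatorname{Re}z$ large, as a limit of inputs starting from rest. Divide by $e^{zt}$ and average. This gives
$$J^\top\hat M^iZ\hat M^jJ=\hat CA_*^{i+j}(zI-A_*)^{-1}B_*.$$
Together with the first identity in (18) and analytic continuation, it yields
$$J^\top\hat M^i(I-\Pi Z)\hat M^jJ=0,\qquad\operatorname{Re}z>-\alpha.\tag{19}$$

*Step 3: counting multiplicities.* Let $V$ be the module of germs at $\lambda$ of holomorphic $\mathbb C^{n+N}$-valued functions. Let $V_1\subset V$ consist of the germs in the meromorphic span of the columns of all $\hat M^jJ$. Let $V_2\subset V$ consist of the germs annihilated by all $J^\top\hat M^i$. The modules $V_1$ and $V/V_2$ are free, being finitely generated and torsion-free over a principal ideal ring.

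By (19), $V_1\subset\Pi V+V_2$. Also $V_1\cap\Pi V=\Pi V_1$, since $\Pi$ is invertible over the meromorphic germs and preserves the span in question. Consequently,
$$\dim_{\mathbb C}V/\Pi V\ \ge\ \dim_{\mathbb C}V/(\Pi V+V_2)+\dim_{\mathbb C}V_1/\Pi V_1.\tag{20}$$
By the Smith normal form, these three dimensions are the orders of vanishing at $\lambda$ of the determinant of $\Pi$ on $V$, $V/V_2$ and $V_1$, respectively.

Over the field of meromorphic germs, the action of $\hat M$ on each of these three modules realizes the sequence $\hat CA_*^iB_*$, by (18). The realization $(A_*,B_*,\hat C)$ is minimal over that field, because the two blocks of $\hat C$ are invertible and the spectra of $A$ and $F$ are disjoint.

By the Kalman decomposition, the monic polynomial $\det(\rho I-A_*)$ divides all three characteristic polynomials of $\hat M$, and the quotients have holomorphic coefficients. Setting $\rho=z$ shows that each term on the right of (20) is at least $\mu$. For $V$ itself the coefficients are entire, so the divisibility continues to all $z$. ∎

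**Proposition 1.** Under the Assumption, the following hold for every $D>0$.

1. The least order of an implementation is $n+1$. It is attained by periodic controllers with the single delay $D$, either with resets or with $C^\infty$ coefficients and no resets.
2. Among implementations with constant coefficients and polynomial $\Delta$, the least order is $n+\nu$.
3. No implementation has real-analytic coefficients and no resets.

**Proof of the proposition.** Part 1 follows from Lemma 3, Lemma 2 with $k=1$, and (13). If $\Delta$ is a polynomial, its degree is $n+N$, and Lemma 5 supplies at least $2n+\nu$ zeros. Together with (12), this proves part 2. Part 3 is Lemma 4. ∎

It remains to determine what additional integrators buy. From now on, all delays are multiples of $D$, and a reset at $t_m$ reads only the instants $t_m-jD$. Put
$$\Lambda(t,s)=E(t,s)-\partial_\sigma G_\sigma(t-s)\big|_{\sigma=0},$$
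with $\Lambda=0$ for $t<s$. This kernel describes the corrections by which the controller suppresses the growth in (15). The next lemma says that $k$ additional integrators supply at most $k$ independent corrections per time $D$.

**Lemma 6.** Let such an implementation have order at most $n+k$. Then $\Lambda(t,s)=0$ almost everywhere in $t-s<2D$. For every integer $L\ge1$, the integral operator with kernel $\Lambda$ on $[0,LD]$ has rank at most $kL$.

**Proof of the lemma.** For $t-s<D$ no delayed term is active, so $W_\sigma=e^{\sigma(t-s)}W$. On this interval the impulse response of $u$ is therefore $Ke^{(F+\sigma I)(t-s)}e^{AD}$. Substitute it into the drifting plant and use
$$\int_0^te^{A(t-r)}BKe^{Fr}dr=e^{Ft}-e^{At}.$$
This gives $J^\top W_\sigma J=G_\sigma$ for $t-s<2D$, which proves the first claim.

*Step 1: factorization.* Connect (4) and (3) in parallel, with state $\bar v=\operatorname{col}(v,X)$ and common input $f\in L^1[0,LD]$. Take as output the difference of their outputs. From rest, it is zero for every $f$.

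Stack the states as $\mathbf v(\theta)=(\bar v(\theta+jD))_{j=0}^{L-1}$ for $0<\theta<D$, and stack inputs and outputs likewise. Apart from finitely many reset phases $\theta$, we obtain an ordinary differential equation
$$\mathbf v'=\mathbf M(\theta)\mathbf v+\mathbf J\mathbf f,\qquad \mathbf y=\mathbf C(\theta)\mathbf v.\tag{21}$$
For a non-reset phase, let $R_\theta$ map $f$ to $\mathbf v(\theta)$, and let $\mathcal V_\theta$ be its range. Let $Y_\theta\zeta$ be the output on $[0,LD]$ caused by jumps $\zeta_j$ of $\bar v$ at the instants $\theta+jD$.

Multiplication by the sawtooth $\phi(t)=(t-\theta)\bmod D$ commutes with all delays and resets. Thus $\phi\bar v$ solves the parallel system with input $\phi f$, additional forcing $\bar v$, and jumps $-DR_\theta f$. Its output is zero, and so is the output caused by $\phi f$.

Hence the forcing $\bar v$ causes the output $DY_\theta R_\theta f$. By (14), the $x$-component of that output is $\Lambda f$. Therefore
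$$\operatorname{rank}\Lambda\le\dim\mathcal V_\theta-\dim(\mathcal V_\theta\cap\ker Y_\theta).\tag{22}$$

*Step 2: choice of phase.* On an interval without reset phases, let $U(\theta)$ be a fundamental matrix of (21). The vector $U(\theta)^{-1}R_\theta f$ is constant on intervals where $\mathbf f=0$.

So $U(\theta)^{-1}\mathcal V_\theta$ is the sum of two monotone families of subspaces. One comes from inputs $\mathbf f$ supported in $(0,\theta)$ and increases with $\theta$. The other comes from inputs supported in $(\theta,D)$ and decreases. Both are constant on some open subinterval. Fix $\theta$ in it.

*Step 3: $\dim\mathcal V_\theta\le(2n+k)L$.* Let $\zeta\in\mathcal V_\theta$ have zero $v$-part. At nearby phases $\vartheta$, the free solution of (21) through $\zeta$ stays in $\mathcal V_\vartheta\subset\ker\mathbf C(\vartheta)$ and has zero $v$-part. Its $X$-part therefore produces zero output. Observability of $(C_{*0},A_*)$, applied successively for $j=0,\dots,L-1$, gives $\zeta=0$. Thus $\mathcal V_\theta$ projects injectively to the $v$-part.

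*Step 4: $\dim(\mathcal V_\theta\cap\ker Y_\theta)\ge2nL$.* Let $\mathcal L$ be the space reachable from zero in (21) over $[\theta-\epsilon,\theta]$. It is the same for all small $\epsilon$. By controllability, it projects onto the whole $X$-part, so $\dim\mathcal L\ge2nL$. Each $\zeta\in\mathcal L$ has the form
$$U(\theta)\big[U(\theta)^{-1}R_\theta f-U(\theta-\epsilon)^{-1}R_{\theta-\epsilon}f\big],$$
and so belongs to $\mathcal V_\theta$ by Step 2.

Place a trajectory steering zero to $\zeta$ on the intervals $[\theta-\epsilon,\theta)+jD$, and extend it and its input by zero. The result solves the parallel system with that input and with jumps $-\zeta$. The input causes no output, so $Y_\theta\zeta$ vanishes outside these intervals. Since $\epsilon$ is arbitrarily small, $Y_\theta\zeta=0$.

Steps 3 and 4, inserted in (22), complete the proof. ∎

**Proposition 2.** Let the Assumption hold, and fix $A,B,K$ and $k\ge1$. Let $S_k(D)$ be the infimum of $S$ over implementations of order at most $n+k$ whose delays, including those in resets, are multiples of $D$. Then
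$$2a_\nu+\frac{\operatorname{tr}A_+}{k}\le\liminf_{D\to\infty}\frac{\ln S_k(D)}D\le\limsup_{D\to\infty}\frac{\ln S_k(D)}D\le2a_1+\frac{\operatorname{tr}A_+}{k}.$$
If all unstable eigenvalues have real part $a$, the limit equals $(2+\nu/k)a$, and the controllers (5), (7), (8) attain this exponent.

**Proof of the proposition.** The upper bound is Lemma 2. For the lower bound, note that
$$S\ge\|E(s+D,s)\|=D\|e^{AD}\|.$$
This settles the case $\operatorname{tr}A_+=0$. So let $\operatorname{tr}A_+>0$ and $D\ge1$. Fix $L\ge3$, and allow the polynomials in $\lesssim$ to depend on $L$.

Let $\Lambda_{++}$ be the upper left $\nu\times\nu$ block of $\Lambda$, and put $\mathcal E=e^{-2a_\nu D}S$. By (15), for $t-s\ge2D$ the kernel $-D^{-1}e^{-2A_+D}\Lambda_{++}(t,s)$ differs from $e^{A_+(t-s-2D)}$ by a matrix of norm $\lesssim\mathcal E$.

Put $Q=\lfloor(L-2)D\rfloor$. Sample this kernel at
$$s=s_0+j,\qquad t=s_0+2D-\vartheta+i,\qquad 0\le i,j<Q,$$
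and multiply each sample by $e^{A_+\vartheta}$. By Lemma 6, for almost all $(s_0,\vartheta)\in(0,1)^2$ this gives a strictly block lower triangular matrix $\boldsymbol\Lambda$ of rank at most $kL$.

Let $P$ be the block lower triangular matrix with blocks $e^{A_+(i-j)}$ for $i\ge j$, and put $H=P-\boldsymbol\Lambda$. Then $1\le\|H\|\lesssim1+\mathcal E$. The matrix $P^{-1}$ is block bidiagonal, with norm at most $b_0=1+\|e^{A_+}\|$.

The matrix $P^{-1}H=I-P^{-1}\boldsymbol\Lambda$ has determinant 1, and at most $kL$ of its singular values exceed 1. Hence the product of its $\nu$ smallest singular values is at least $(b_0\|H\|)^{-kL}$.

The last $\nu$ rows of $P$ contain the block $e^{A_+(Q-1)}$, so they span a volume of at least $e^{(Q-1)\operatorname{tr}A_+}$. Multiplication by $P^{-1}H$ maps them to the last $\nu$ rows of $H$, which span a volume of at most $\|H\|^\nu$. Therefore
$$e^{(Q-1)\operatorname{tr}A_+}\le(b_0\|H\|)^{kL+\nu}.$$
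Uniformly over the implementations considered, this gives
$$1+e^{-2a_\nu D}S\ \gtrsim\ \exp\Big(\frac{L-2}{kL+\nu}\,D\operatorname{tr}A_+\Big).$$
Let $D\to\infty$, and then $L\to\infty$. ∎

## Example

Consider the unstable oscillator
$$A=\begin{bmatrix}a&\omega\\-\omega&a\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad a,\omega>0,$$
with any stabilizing $K$. Here $n=\nu=2$. With constant coefficients and a finite spectrum between resets, four integrators are necessary, as in (12).

Three suffice with a periodic gain. Use (5), (7), (8) with $k=1$ and
$$c_m^\top=\mathbf e_m^\top e^{-mAD},\qquad \ell_m=e^{mAD}\mathbf e_m,\qquad m=1,2,$$
repeated with period two. In (10), the resets at $D$ and $2D$ clear the first and second coordinates of $e^{-At}\eta$. By Proposition 1, two integrators do not suffice.

By Proposition 2, when all delays are multiples of $D$, the least sensitivity is $e^{4aD+o(D)}$ with three integrators and $e^{3aD+o(D)}$ with four.

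## Conclusion

For linear controllers with constant point delays and prescribed resets, and under the Assumption, an exact and stable predictor needs exactly one integrator beyond the plant model. That integrator checks the unstable modes in turn. When all delays are multiples of $D$, each additional integrator can supply only one independent correction per time $D$, which produces the term $\operatorname{tr}A_+/k$ in the sensitivity exponent.

Two cases remain open. One is the least order with constant coefficients and a non-polynomial characteristic function, where Lemma 5 still forces the unstable roots to be doubled. The other is the exact sensitivity exponent when the unstable eigenvalues have different real parts.
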